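\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\conv}{conv}

\title{Multivariate Virtuous Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For use in global optimization, ``virtuous smoothing'' replaces a concave function such as $\sqrt w$ by a twice continuously differentiable concave underestimator that is exact at $0$ and on $[\delta,+\infty)$. Xu, Lee and Skipper proposed extending it to functions on a two-dimensional polyhedron. We treat a continuous concave function $f$ on a polytope of any dimension, and we seek a smooth concave $g\le f$ that is exact wherever each slack is either $0$ or at least $\delta$. We prove the following.
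(i) For strictly concave $f$ and $2\le k\le\infty$, such a $g$ of class $C^k$ exists for every $\delta$ if and only if $f$ is $C^k$ inside each face and its (possibly infinite) directional derivatives are additive in the direction. Strict concavity can be replaced by a smoothness condition along the segments on which $f$ is affine, but it cannot simply be omitted.
(ii) Open convex requirements on the tangent planes of $g$, such as strict monotonicity, derivative bounds and error bounds, can be met globally if and only if they can be met at each point separately.
(iii) For root-like functions on a box or an orthant, an explicit formula gives a $C^2$ smoothing whose derivative bounds are arbitrarily close to the least ones that interpolation alone allows.
(iv) Under diminishing returns, this smoothing can be chosen to dominate the shift smoothing that has the same gradient at $0$.
\end{abstract}

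\section{Introduction}

\subsection{Motivation}
Spatial branch-and-bound for mixed-integer nonlinear optimization relies on local solvers that expect twice continuously differentiable functions. Roots, entropies and many production functions are concave but have infinite derivatives on the boundary of their domains, so they are often replaced by smoother functions. A good replacement $g$ for $f$ should be concave, so that it can be relaxed in the same way as $f$. It should underestimate $f$, so that bounds stay valid. It should have moderate derivatives. Finally, it should be exact at the points that the model cares about. In particular, a variable that is switched off must be treated as exactly zero.

With several variables, some can be off while others are on. The natural requirement is then that $g(x)=f(x)$ whenever each $x_i$ lies in $\{0\}\cup[\delta,+\infty)$. Such a $g$ has the same values as $f$ at all feasible points of a model whose variables are semicontinuous with threshold $\delta$.

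One cannot in general obtain $g$ by smoothing the univariate constituents of $f$. Consider the concave functions
\begin{equation}\label{eq:ces}
f(x_1,x_2):=(\sqrt{x_1}+\sqrt{x_2})^r,\qquad 0<r\le2 .
\end{equation}
For $r>1$, smoothing the two square roots gives a function that behaves like a multiple of $(x_1+x_2)^r$ near the origin, and so is not concave. We will see that \eqref{eq:ces} has virtuous smoothings on a square for every $r<2$, and that it has none for $r=2$.

\subsection{Prior work}
D'Ambrosio, Fampa, Lee and Vigerske \cite{DFLV} replaced $\sqrt w$ on $[0,\delta]$ by a cubic through the origin, and Lee and Skipper \cite{LS} carried this over to other univariate functions. Xu, Lee and Skipper \cite{XLS} determined when the resulting function is increasing and concave. They also gave general conditions under which it underestimates $f$ and dominates the shift $f(w+\lambda)-f(\lambda)$ having the same derivative at $0$. In \cite[\S5]{XLS}, they proposed studying functions on a two-dimensional polyhedron that are smooth inside but nondifferentiable on part of the boundary. That is the problem taken up here. The precise formulation in \S\ref{sec:def} is ours.

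The closest multivariate results that we know come from convex analysis.
\begin{itemize}
\item Ghomi \cite{Gh} smooths a convex function while retaining it on a region where it is already smooth, under a nondegeneracy assumption along the boundary of that region. Azagra \cite{Az} gives one-sided smooth convex approximations on open domains.
\item Azagra and Mudarra extend prescribed values and gradients from a compact set to a convex $C^1$ function \cite{AM1}, and Mudarra \cite{Mu} obtains the sharp Lipschitz constant. The extension theorems of \cite{AM2} give higher smoothness, for data on a convex set.
\item Samakhoana and Grimmer \cite{SG} describe the optimal one-sided smoothings of sublinear functions, with no exactness requirement.
\end{itemize}
In our problem the exactness set is disconnected, Hessians may be singular, and we need at least two derivatives along with $g\le f$. Moreover, $f$ supplies no gradient at the boundary points of interest, so one has to be chosen.

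We borrow several standard tools. Joining concave functions by a smooth minimum is as in \cite{Az} and \cite[Lemma I.5.18]{De}. The equations of Lemma \ref{lem:glue} follow the classical method of generating functions. The formula of \S\ref{sec:explicit} combines a one-sided Pasch--Hausdorff envelope \cite[Example 9.11]{RW} with smoothing by random perturbation (see \cite{Be}), and Hessian formulas like \eqref{eq:hess} are familiar from semi-discrete optimal transport \cite{KMT}. The difficulty in \S\ref{sec:explicit} is that our perturbation degenerates on the boundary, which is where $f$ is singular.

\subsection{Definition of $\delta$-smoothing on a polytope}\label{sec:def}
Let $P=\{x\in\R^n: s_j(x)\ge0,\ j=1,\dots,m\}$ be a full-dimensional polytope, where the slacks $s_j$ are affine. Through \S\ref{sec:polytope}, $f:P\to\R$ is continuous and concave, and $2\le k\le\infty$. For $\delta>0$, put
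\[
P_\delta:=\{x\in P:\ \text{for each $j$, either $s_j(x)=0$ or $s_j(x)\ge\delta$}\}.
\]
Each point of $P$ belongs to $P_\delta$ for all small $\delta$. We call a nonempty compact set $K\subseteq P$ \emph{gapped} if $K\setminus F$ is compact for every face $F$ of $P$. Every nonempty $P_\delta$ is gapped.

\begin{definition}
A \emph{$K$-smoothing} of $f$ is a concave function $g\in C^1(P)$ with $g\le f$ on $P$ and $g=f$ on $K$. A \emph{$\delta$-smoothing} is a $P_\delta$-smoothing.
\end{definition}

Smoothness on $P$ means that the derivatives extend continuously to the boundary. In \cite{XLS} the term $\delta$-smoothing names one particular function, whereas here it names any function with the listed properties. For small $\delta$, a $\delta$-smoothing is exact at the vertices, so it has the same convex envelope as $f$.

For $x\in P$ and a feasible direction $d$, the directional derivative $f'(x;d)$ exists in $(-\infty,+\infty]$.

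\begin{definition}
The function $f$ is \emph{additive at $x$} if
\[
f'(x;d+d')=f'(x;d)+f'(x;d')
\]
for all feasible directions $d,d'$ at $x$, with the value $+\infty$ allowed.
\end{definition}

Additivity is automatic at an endpoint of an interval, which is why it plays no role in the univariate theory.

In \S\ref{sec:general}, we show that additivity is necessary, and we study the set on which every smoothing has to be exact. In \S\ref{sec:polytope}, we prove the converse, along with a pointwise test for further requirements on $g$. In \S\ref{sec:explicit}, we give an explicit smoothing on boxes and orthants and show that its derivative bounds are optimal. In \S\ref{sec:shift}, we compare it with the shift. Some remaining questions are collected in \S\ref{sec:conc}.

Throughout, $\tau_xq(y):=q(x)+\nabla q(x)\cdot(y-x)$ is the tangent plane of $q$ at $x$. For a face $F$, we let $s_F$ be an affine function that is zero on $F$ and positive on $P\setminus F$. Inequalities between vectors are componentwise.

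\section{General behaviors of smoothings}\label{sec:general}
In \S\ref{sec:nec}, we identify a first-order obstruction. In \S\ref{sec:flats}, we see that in its absence, the segments on which $f$ is affine are organized in a simple way.

\subsection{Additivity is necessary}\label{sec:nec}
For $x,y\in P$ and $0<t\le1$, define
\[
\Delta_t(x,y):=\frac{f((1-t)x+ty)-(1-t)f(x)}{t},\qquad T_x(y):=f(x)+f'(x;y-x).
\]
As $t$ decreases from $1$ to $0$, $\Delta_t(x,y)$ is nondecreasing, from $f(y)$ to $T_x(y)$. So $T_x\ge f$, and $T_x(y)=f(y)$ exactly when $f$ is affine on $[x,y]$. In that case we write $x\sim y$. This relation is symmetric and closed.

Call $T:P\to(-\infty,+\infty]$ \emph{extended affine} if $T((1-t)y+ty')=(1-t)T(y)+tT(y')$ for $0<t<1$. Then $f$ is additive at $x$ exactly when $T_x$ is extended affine. For extended affine $T$, the set $\{T<+\infty\}$ is a face of $P$, and the definition of $\Delta_t$ gives
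\begin{equation}\label{eq:least}
T\ge f\ \text{ and }\ T(z)=f(z)\quad\Longrightarrow\quad T_z\le T .
\end{equation}

\begin{proposition}\label{prop:nec}
Let $x\in P$. Suppose that concave functions $g_i\in C^1(P)$ satisfy $g_i\le f$ and $g_i(x)=f(x)$, and that $g_i\to f$ pointwise. Then $f$ is additive at $x$.
\end{proposition}

\begin{proof}
For $y\in P$ and $0<t\le1$, we have
\[
\frac{g_i((1-t)x+ty)-(1-t)f(x)}{t}\le\tau_xg_i(y)\le T_x(y).
\]
Letting $i\to\infty$ and then $t\to0$ shows that $\tau_xg_i\to T_x$ pointwise. So $T_x$ is extended affine.
\end{proof}

\subsection{Flats}\label{sec:flats}
Let $K$ be gapped. For $x\in K$, the \emph{flat} of $x$ is
\[
\Gamma(x):=\conv\{y\in K: y\sim x\}.
\]
Let $R(x)$ be the smallest face of $P$ containing $\Gamma(x)$, and let $E$ be the union of all flats. A union of flats is called \emph{saturated}. The \emph{saturation} of a subset of $E$ is the union of the flats that meet it. We also use the closed convex set
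\[
\cH:=\conv\{(z,t): z\in K,\ t\le f(z)\}.
\]
It is the hypograph of a closed proper concave function. Therefore
\begin{equation}\label{eq:sep}
(y,t)\notin\cH\quad\Longrightarrow\quad\text{some affine $\ell$ has $\ell>f$ on $K$ and $\ell(y)<t$.}
\end{equation}

\begin{lemma}\label{lem:flats}
Let $K$ be gapped, and suppose that $f$ is additive at every point of $K$.
\begin{enumerate}
\item[(1)] If $x\in K$ and $z\in\Gamma(x)$, then $T_z=T_x$. Hence the flats partition $E$, so $\Gamma(z)$ and $R(z)$ make sense for all $z\in E$, and $K\cap\Gamma(z)=\{y\in K:T_z(y)=f(y)\}$.
\item[(2)] The set $E$ is compact, and so is the saturation of each compact subset of $E$. A compact saturated set has arbitrarily small compact saturated neighborhoods in $E$.
\item[(3)] If $z\in E$, then $R(z')\subseteq R(z)$ for all $z'\in E$ near $z$.
\item[(4)] If $y\in P\setminus E$, then $(y,f(y))\notin\cH$.
\end{enumerate}
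\end{lemma}

\begin{proof}
(1) Write $z=\sum_i\lambda_iy_i$ as a convex combination with $\lambda_i>0$, $y_i\in K$ and $y_i\sim x$. Then $T_x(z)=\sum_i\lambda_if(y_i)\le f(z)\le T_x(z)$, so equality holds, and \eqref{eq:least} gives $T_z\le T_x$. Applying \eqref{eq:least} to $T_{y_1}$ at $x$ gives $T_x\le T_{y_1}$. For $y\in P$, put $\mu:=(1-t)\lambda_1+t$ and $s:=t/\mu$. Then
\[
(1-t)z+ty=\mu\big((1-s)y_1+sy\big)+(1-t)\sum_{i>1}\lambda_iy_i ,
\]
and concavity yields $\Delta_t(z,y)\ge\Delta_s(y_1,y)$. So $T_z\ge T_{y_1}$, and the three functions coincide.

(2) By Carath\'eodory's theorem, two points lie in a common flat exactly when both are convex combinations of $2n+2$ pairwise related points of $K$. The set of such pairs is compact, which gives the first two claims. If $A$ is compact and saturated, then the saturations of $\{z\in E:\operatorname{dist}(z,A)\le1/i\}$ are compact and decrease to $A$. This gives the third.

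(3) The saturation of $K\setminus R(z)$ is compact and does not contain $z$.

(4) Otherwise $y=\sum_i\lambda_iy_i$ with $\lambda_i>0$, $y_i\in K$ and $f(y)\le\sum_i\lambda_if(y_i)$. This forces $f$ to be affine on $\conv\{y_i\}$, so $y\in E$.
\end{proof}

\section{Smooth lower bounds on polytopes}\label{sec:polytope}
We state the results in \S\ref{sec:statements}. For the proofs, we first smooth $f$ near a single flat (\S\ref{sec:local}), then glue these local smoothings (\S\ref{sec:glue}), and finally extend to all of $\R^n$ (\S\ref{sec:global}). In \S\ref{sec:role}, we examine the hypotheses through examples.

\subsection{Existence, monotonicity and controlled derivatives}\label{sec:statements}
We ask for smoothness of $f$ only within the face that each flat spans:
\begin{equation}\label{eq:Gk}
\begin{gathered}
\text{for each $x\in K$, there is a concave $C^k$ function $\phi$ on a convex}\\
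\text{open set $W\supseteq\Gamma(x)$, with $\phi=f$ on $W\cap R(x)$.}
\end{gathered}\tag{$\Gamma_k$}
\end{equation}
If $f$ is strictly concave, then $\Gamma(x)=\{x\}$ and $x$ is in the relative interior of $R(x)$. In that case \eqref{eq:Gk} just says that $f|_{R(x)}$ is $C^k$ near $x$.

\begin{theorem}\label{thm:exist}
Let $f$ be continuous and concave on the polytope $P$, let $K$ be gapped, and suppose that \eqref{eq:Gk} holds. The following are equivalent:
\begin{enumerate}
\item[(1)] $f$ is additive at every point of $K$;
\item[(2)] for every $\epsilon>0$, there is a $K$-smoothing $g>f-\epsilon$;
\item[(3)] for every $\epsilon>0$, there is a $K$-smoothing $g>f-\epsilon$ that is the restriction of a concave $C^k$ function on $\R^n$.
\end{enumerate}
If these hold and the right partial derivatives of $f$ are at least some $c>0$ in the interior of $P$, then in (3) we can also have $\nabla g>0$.
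\end{theorem}

\begin{corollary}\label{cor:strict}
Let $f$ be continuous and strictly concave on the polytope $P$. Then $f$ has a $\delta$-smoothing of class $C^k$ for every $\delta>0$ if and only if
\begin{itemize}
\item the restriction of $f$ to the relative interior of each face is $C^k$, and
\item $f$ is additive at every point of $P$.
\end{itemize}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:exist}. For necessity, note that $\delta$-smoothings converge pointwise to $f$ as $\delta\to0$ and are eventually exact at any given point, so Proposition \ref{prop:nec} applies. Also, if $x$ is in the relative interior of a face $F$, then $P_\delta$ contains a neighborhood of $x$ in $F$ for small $\delta$.
\end{proof}

The tangent plane $\ell=\tau_xg$ of a $K$-smoothing at a point $x\in P$ necessarily satisfies
\begin{equation}\label{eq:Lx}
\ell\ge f\text{ on }K,\qquad \ell(x)\le f(x),\qquad\text{and, if $x\in K$, }\ \ell\le T_x\text{ on }P. \tag{$L_x$}
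\end{equation}
These are linear inequalities in the $n+1$ coefficients of $\ell$. The next theorem says that no compatibility between different points $x$ is needed.

\begin{theorem}\label{thm:test}
Let $f$ be continuous and concave on the polytope $P$, and let $K$ be gapped. Suppose that
\begin{itemize}
\item \eqref{eq:Gk} holds, and $f$ is additive at every point of $K$;
\item $\cO$ is an open convex set of affine functions on $\R^n$.
\end{itemize}
Then $f$ has a $K$-smoothing $g$ with $\tau_xg\in\cO$ for all $x\in P$ if and only if, for each $x\in P$, some $\ell\in\cO$ satisfies \eqref{eq:Lx}. In that case $g$ can be taken concave and $C^k$ on all of $\R^n$.
\end{theorem}

Taking $\cO=\{\ell:\|\nabla\ell\|<L\}$ gives the best possible derivative bound.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:test} on $f$ and $K$, and for any norm,
\[
\inf_g\ \max_{x\in P}\|\nabla g(x)\|=\sup_{x\in P}\ \inf\{\|\nabla\ell\|:\ell\text{ satisfies \eqref{eq:Lx}}\}.
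\]
This holds whether $g$ ranges over all $K$-smoothings or only over those of class $C^k$.
\end{corollary}

\subsection{Smoothing near one flat}\label{sec:local}
Until Theorem \ref{thm:test} is proved, we assume its hypotheses, and we assume that each system \eqref{eq:Lx} has a solution in $\cO$.

An affine function $\ell$ is \emph{admissible at $x\in E$} if
\[
\ell\in\cO,\qquad \ell=T_x\text{ on }R(x),\qquad \ell>f\text{ on }K\setminus\Gamma(x).
\]
The functions admissible at $x$ form a convex set. A \emph{patch} is a $C^k$ function $q$ on an open set $U\subseteq\R^n$ such that $\nabla^2q\preceq0$, $q\le f$ on $U\cap P$, and $\tau_xq$ is admissible at each $x\in U\cap E$. In particular $q=f$ on $U\cap E$. Being a patch is a local property. If $A\subseteq U$, we say that $q$ is a patch \emph{around} $A$.

\begin{lemma}\label{lem:local}
There is a patch around each flat.
\end{lemma}

\begin{proof}
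Fix $x\in K$, and abbreviate $\Gamma:=\Gamma(x)$, $R:=R(x)$ and $T:=T_x$. The face $G:=\{T<+\infty\}$ contains $\Gamma$, hence $R$. We first find $\ell\in\cO$ with
\begin{equation}\label{eq:strict}
\ell=T\text{ on }R,\qquad \ell<T\text{ on }P\setminus R,\qquad \ell>f\text{ on }K\setminus R .
\end{equation}
Let $\ell_0$ be an affine extension of $T|_G$, and put $\ell_1:=\ell_0-\alpha s_R+Ms_G$. We have $\ell_0>f$ on the compact set $(K\setminus R)\cap G$, and $s_G>0$ on the compact set $K\setminus G$. So $\ell_1$ satisfies \eqref{eq:strict} if we take $\alpha>0$ small and then $M$ large. Let $\ell_2\in\cO$ satisfy \eqref{eq:Lx}. Because $\ell_2\le T$, the set $\{\ell_2=T\}$ is a face. It contains $K\cap\Gamma$, hence $R$. Thus $\ell:=(1-t)\ell_2+t\ell_1$ works for small $t>0$.

Take $\phi$ and $W$ from \eqref{eq:Gk}. Since $\phi$ is concave on $W$ and affine on $\Gamma$, it has the same tangent plane at all points of $\Gamma$, and this plane equals $T$ on $R$. Put
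\[
q:=\phi+\ell-\tau_x\phi .
\]
Then $q$ is concave, $q=f$ on $W\cap R$, and $\tau_zq=\ell$ for $z\in\Gamma$.

Let $z\in E$ be near $\Gamma$. Then $R(z)\subseteq R$ by Lemma \ref{lem:flats}(3), so $z\in W\cap R$ and $\tau_zq=T_z$ on $R$. Hence $\tau_zq>f$ on $(K\cap R)\setminus\Gamma(z)$. Also $\tau_zq$ is close to $\ell$, so it lies in $\cO$ and exceeds $f$ on $K\setminus R$. Thus $\tau_zq$ is admissible at $z$.

It remains to prove $q(y)\le f(y)$ for $y\in P\setminus R$ near $\Gamma$. Let $Q$ be the convex hull of the vertices outside $R$; it is disjoint from $R$. For $(z,v)\in\Gamma\times Q$, the quotient $\Delta_t(z,v)$ increases to $T(v)>\ell(v)$ as $t\downarrow0$, by Lemma \ref{lem:flats}(1). By compactness, there is a $t_0>0$ with $\Delta_{t_0}(z,v)>\ell(v)$ on all of $\Gamma\times Q$. By continuity and monotonicity in $t$,
\[
\Delta_t(r,v)\ge\tau_rq(v)\qquad\text{for $t\le t_0$, $v\in Q$, and $r\in R$ near $\Gamma$.}
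\]
Write $y=(1-t)r+tv$ with $r\in R$, $v\in Q$ and $t>0$. Because $s_R(y)=ts_R(v)$, when $y$ is near $\Gamma$ the number $t$ is small and $r$ is near $\Gamma$. Hence
\[
q(y)\le\tau_rq(y)=(1-t)f(r)+t\,\tau_rq(v)\le(1-t)f(r)+t\Delta_t(r,v)=f(y).\qedhere
\]
\end{proof}

\subsection{Gluing in the gradient variable}\label{sec:glue}
Two overlapping patches agree along a face but may leave it with different slopes. A smooth minimum of the two would lose exactness on the face. An ordinary partition of unity could destroy concavity, since the Hessians may be singular. We instead let the cutoff function depend on the gradient of the function being constructed.

\begin{lemma}\label{lem:glue}
Let $V\subseteq\R^n$ be a subspace, and let $\chi:\R^n\to[0,1]$ be a $C^\infty$ function that is invariant under translations by $V^\perp$. Let $q_0,q_1$ be concave and $C^k$ near $\bar x$, put $D:=q_1-q_0$, and suppose that
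\begin{equation}\label{eq:base}
D(\bar x)=0,\qquad\nabla D(\bar x)\in V^\perp .
\end{equation}
Let $\bar\xi:=\nabla q_0(\bar x)+\chi(\nabla q_0(\bar x))\nabla D(\bar x)$. For $x$ near $\bar x$, the system
\begin{equation}\label{eq:system}
\xi=\nabla q_0(y)+\chi(\xi)\nabla D(y),\qquad x=y-D(y)\nabla\chi(\xi)
\end{equation}
has a unique solution $(y,\xi)$ near $(\bar x,\bar\xi)$. Near $\bar x$, the function
\[
q(x):=q_0(y)+\chi(\xi)D(y)+\xi\cdot(x-y)
\]
has the following properties:
\begin{enumerate}
\item[(1)] $q$ is concave and $C^k$;
\item[(2)] $q\le\max\{q_0,q_1\}$;
\item[(3)] wherever $D(x)=0$, $\tau_xq$ is a convex combination of $\tau_xq_0$ and $\tau_xq_1$;
\item[(4)] if $\chi\equiv i\in\{0,1\}$ near $\nabla q_0(\bar x)$, then $q=q_i$;
\item[(5)] if $\bar x'$ is near $\bar x$ and satisfies \eqref{eq:base}, then the function constructed at $\bar x'$ agrees with $q$ near $\bar x'$.
\end{enumerate}
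\end{lemma}

\begin{proof}
By the invariance of $\chi$, the pair $(\bar x,\bar\xi)$ solves \eqref{eq:system} for $x=\bar x$. Put
\[
H:=\nabla^2q_0(y)+\chi(\xi)\nabla^2D(y),\qquad J:=I-\nabla\chi(\xi)\nabla D(y)^\top,\qquad N:=D(y)\nabla^2\chi(\xi).
\]
Note that $H\preceq0$. The linearization of \eqref{eq:system} is
\begin{equation}\label{eq:lin}
J^\top d\xi=H\,dy,\qquad dx=J\,dy-N\,d\xi .
\end{equation}
At $(\bar x,\bar\xi)$ we have $N=0$, and $\det J=1$ because $\nabla\chi\in V$ and $\nabla D\in V^\perp$. There, $dx=0$ forces $dy=d\xi=0$. The implicit function theorem gives a locally unique solution of class $C^{k-1}$. Properties (4) and (5) follow from this uniqueness.

Differentiating the definition of $q$, we find that the coefficients of $dy$ and $d\xi$ vanish by \eqref{eq:system}. So $\nabla q(x)=\xi$, and $q$ is $C^k$. For concavity, put $e:=J\,dy$ and $Z:=-J^{-\top}HJ^{-1}\succeq0$. By \eqref{eq:lin}, $d\xi=-Ze$ and $dx=e+NZe$. Hence
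\[
dx\cdot d\xi=-e^\top Ze-(Ze)^\top N(Ze)\le-(1-\|N\|\,\|Z\|)\,e^\top Ze .
\]
This is nonpositive near $\bar x$, where $N$ is small. So (1) holds.

Given $x$ near $\bar x$, the intermediate value theorem provides $\alpha\in[0,1]$ with $\alpha=\chi(\xi^*)$, where $\xi^*:=\nabla q_0(x)+\alpha\nabla D(x)$. By \eqref{eq:base} and the invariance of $\chi$, we have $\xi^*\to\bar\xi$ as $x\to\bar x$. So $(x,\xi^*)$ is the solution of \eqref{eq:system} that belongs to the point $x^*:=x-D(x)\nabla\chi(\xi^*)$, which is near $\bar x$. Consequently
\[
\tau_{x^*}q=(1-\alpha)\tau_xq_0+\alpha\,\tau_xq_1 .
\]
Evaluating at $x$ and using the concavity of $q$ gives (2). If $D(x)=0$, then $x^*=x$, which gives (3).
\end{proof}

We will assemble functions from germs in the usual way. Suppose that a germ is assigned to each point of a compact set $C$. Call the assignment \emph{coherent} if a representative of the germ at $x$ also represents the germs at all nearby points of $C$. In that case a single function on a neighborhood of $C$ has all of these germs. To see this, cover $C$ by the interiors of finitely many closed balls, each carrying one such representative. Then delete the closure of the set of points lying in two balls whose representatives disagree there. That closure misses $C$.

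\begin{lemma}\label{lem:union}
Let $A,B\subseteq E$ be compact and saturated, and suppose that $R(x)$ is the same face $R$ for all $x\in B$. If there are patches around $A$ and around $B$, then there is one around $A\cup B$.
\end{lemma}

\begin{proof}
Let $q_0$ and $q_1$ be the patches around $A$ and $B$. Let $V$ be the subspace parallel to $R$. For $x\in B$, let $p(x)$ be the orthogonal projection of $\nabla q_1(x)$ onto $V$. This is the slope of $T_x|_R$, so $p$ is continuous on $B$ and constant on flats.

The map $p$ also separates flats. If $p(x)=p(x')$, then $T_x-T_{x'}$ is constant on $R$. It is nonpositive at $x$ and nonnegative at $x'$, so it vanishes on $R$. Hence $\Gamma(x)=\Gamma(x')$ by Lemma \ref{lem:flats}(1).

Let $B'$ be the saturation of the set of points of $B$ outside the domain of $q_0$. It is compact and disjoint from $A$. So $p(A\cap B)$ and $p(B')$ are disjoint compact subsets of $V$. Choose $\chi$ as in Lemma \ref{lem:glue}, with $\chi=0$ near the first set and $\chi=1$ near the second.

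At each $x\in B\setminus B'$, both $\tau_xq_0$ and $\tau_xq_1$ equal $T_x$ on $R$, so \eqref{eq:base} holds. Assign to such an $x$ the germ given by Lemma \ref{lem:glue}. It is the germ of a patch by properties (1)--(3), because $q_0=q_1=f$ at the nearby points of $E$. Assign the germ of $q_1$ to each point of $B'$. By (4) and (5), this assignment is coherent on $B$, and it gives the germ of $q_0$ at each point of $A\cap B$. Assigning $q_0$ on all of $A$ therefore gives a coherent assignment on $A\cup B$.
\end{proof}

\begin{lemma}\label{lem:E}
There is a patch around $E$.
\end{lemma}

\begin{proof}
List the nonempty faces $R_1,R_2,\dots$ in order of nonincreasing dimension, and let $E_j$ be the set of $x\in E$ with $R(x)\in\{R_1,\dots,R_j\}$. This set is saturated, and it is compact by Lemma \ref{lem:flats}(3). We use induction on $j$, starting from $E_0=\emptyset$.

A patch around $E_{j-1}$ is also a patch around a compact saturated neighborhood $A$ of $E_{j-1}$ in $E_j$. By Lemmas \ref{lem:flats}(2) and \ref{lem:local}, each point of $E_j\setminus E_{j-1}$ has a compact saturated neighborhood $B$ in $E_j$ that misses $E_{j-1}$ and has a patch around it. On such a $B$ we have $R(x)=R_j$. Finitely many of these sets, together with $A$, cover $E_j$. We add them to $A$ one at a time using Lemma \ref{lem:union}.
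\end{proof}

\subsection{From a patch to a smoothing}\label{sec:global}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Necessity was noted before the statement. For sufficiency, let $q$ be a patch around $E$. We claim that every $y\in\R^n$ close enough to $E$ satisfies
\begin{equation}\label{eq:near}
\tau_yq\in\cO,\qquad\tau_yq\ge f\text{ on }K,\qquad\text{and}\quad(y,q(y))\notin\cH\ \text{ unless }y\in E .
\end{equation}
Let $y$ be near $x\in E$, and let $W$ be a convex open neighborhood of $\Gamma(x)$ inside the domain of $q$. By continuity, $\tau_yq\in\cO$ and $\tau_yq>f$ on $K\setminus W$. On $K\cap W$, concavity gives $\tau_yq\ge q=f$, and equality at a point $z$ forces $\tau_yq=\tau_zq$. Since $\tau_zq$ is admissible at $z$, all points of $K$ where $\tau_yq=f$ lie in one flat. If $(y,q(y))\in\cH$, then $y$ is a convex combination of such points, so $y\in E$. This proves the claim.

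Choose a bounded open set $U\supseteq E$ whose closure lies in the domain of $q$ and consists of points satisfying \eqref{eq:near}. The compact set
\[
Y:=\{(y,q(y)):y\in\partial U\}\cup\{(y,f(y)):y\in P\setminus U\}
\]
misses $\cH$, by \eqref{eq:near} and Lemma \ref{lem:flats}(4). For each $(y,t)\in Y$, some $\ell\in\cO$ has $\ell\ge f$ on $K$ and $\ell(y)\le t$. Indeed, we can take $\tau_yq$ for the first part of $Y$, and a solution of $(L_y)$ for the second. Moving $\ell$ slightly toward the function in \eqref{eq:sep} makes both inequalities strict. By compactness, there are $\ell_1,\dots,\ell_N\in\cO$ such that
\[
\ell_j>f\text{ on $K$ for all $j$},\qquad\min_j\ell_j(y)<t\text{ for all }(y,t)\in Y .
\]

Let $\zeta_0,\zeta_1,\dots$ be independent random variables with a common even $C^\infty$ density supported in $[-1,1]$. For any finite list of arguments, put $M_\eta(t_0,t_1,\dots):=\E\min_j(t_j+\eta\zeta_j)$. This function is $C^\infty$, concave and nondecreasing, and its partial derivatives sum to $1$. It lies between $\min_jt_j-\eta$ and $\min_jt_j$. An argument that exceeds another by at least $2\eta$ can be deleted, and $M_\eta(t_0)=t_0$. Define
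\[
g:=\begin{cases}M_\eta(q,\ell_1,\dots,\ell_N)&\text{on }U,\\ M_\eta(\ell_1,\dots,\ell_N)&\text{on }\R^n\setminus U.\end{cases}
\]
For small $\eta>0$, the two formulas agree near $\partial U$. So $g$ is $C^k$ and locally concave, hence concave. For small $\eta$ we also have $g=q=f$ on $K$. On $P\cap U$ we have $g\le q\le f$, and on $P\setminus U$ we have $g\le\min_j\ell_j<f$.

Finally, up to an additive constant of absolute value at most $3\eta$, each tangent plane of $g$ lies in $\conv(\{\tau_yq:y\in\overline U\}\cup\{\ell_1,\dots,\ell_N\})$. This is a compact subset of $\cO$ that does not depend on $\eta$. So all tangent planes of $g$ lie in $\cO$ when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Clearly (3) implies (2), and (2) implies (1) by Proposition \ref{prop:nec}. Assume (1). Let $\cO$ consist of the affine $\ell$ with $\ell>f-\epsilon$ on $P$, and let $\cM$ consist of the affine $m$ with $m\ge f$ on $P$. For the last assertion of the theorem, we require in addition $\nabla\ell>0$ in $\cO$, and $\partial_im\ge c$ for all $i$ in $\cM$. By Theorem \ref{thm:test}, it suffices to solve each \eqref{eq:Lx} in $\cO$.

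In both cases $\cM$ is convex and contains the supporting planes of $f$ at interior points. Let $x\in P$, let $z$ be interior, and let $m$ support $f$ at $y=(1-t)x+tz$. Then $(1-t)m(x)\le f(y)-tf(z)$. Letting $t\downarrow0$ shows that $\inf_{m\in\cM}m=f$ on all of $P$.

Suppose that $x\notin E$. By Lemma \ref{lem:flats}(4) and \eqref{eq:sep}, some affine $\ell'$ has $\ell'>f$ on $K$ and $\ell'(x)<f(x)$. Fix $t>0$ so small that $t\ell'+(1-t)m\in\cO$ for all $m\in\cM$. This function solves \eqref{eq:Lx} once $m(x)$ is close enough to $f(x)$.

Suppose that $x\in E$, and let $G:=\{T_x<+\infty\}$. We use the minimax theorem \cite{Fan}, for a continuous bi-affine function on a product of two convex sets, one of which is compact. It gives
\[
\inf_{m\in\cM}\max_G\,(m-T_x)=\max_G\,(f-T_x)=0 .
\]
So there are $m_i\in\cM$ with $f\le m_i\le T_x+1/i$ on $G$. Every limit point of $m_i|_G$, extended by $+\infty$ off $G$, equals $T_x$ by \eqref{eq:least}. Hence there are affine $e_i\to0$ with $m_i+e_i=T_x$ on $G$. Choose $\gamma_i\to0$ with $e_i+\gamma_is_G\ge0$ on the compact set $K\setminus G$. Then $m_i+e_i+\gamma_is_G$ solves \eqref{eq:Lx}, and it lies in $\cO$ for large $i$.
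\end{proof}

\subsection{Role of the hypotheses}\label{sec:role}
When additivity fails, Theorem \ref{thm:exist} tells us where exactness has to be given up.

\begin{example}
Take \eqref{eq:ces} on $P=[0,1]^2$. For $r<2$, the function is strictly concave, and its derivative is $+\infty$ in every direction that increases a zero coordinate. So it is additive everywhere, and it has $C^\infty$ $\delta$-smoothings by Corollary \ref{cor:strict}.

For $r=2$, we have $f'(0;e_1)=f'(0;e_2)=1$ but $f'(0;e_1+e_2)=4$. A differentiable concave $g\le f$ with $g(0)=0$ has $g(1,1)\le2$, so it cannot even be exact at all the vertices. However, the flats of $K:=P_\delta\setminus\{0\}$ lie on rays through the origin and stay away from the origin, so Theorem \ref{thm:exist} applies to this $K$. Only the origin has to be sacrificed.\hfill$\Diamond$
\end{example}

Without strict concavity, smoothness inside each face cannot take the place of \eqref{eq:Gk}.

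\begin{example}\label{ex:counter}
On the triangle $P=\{(t,w):|w|\le t\le1\}$, let
\[
f(t,w):=\min_{p\in\R}\,(p^2t-pw+p^4).
\]
This function is concave. The minimizer is the unique root of $w=2pt+4p^3$, and $\nabla f=(p^2,-p)$. So $f$ is $C^1$ on $P$, hence additive everywhere, and it is analytic away from the origin. Also $f(t,0)=0$ and $f_{ww}(t,0)=-1/(2t)$. Suppose that a concave $g\le f$ of class $C^2$ is exact at $(0,0)$ and $(1,0)$. Then $g(t,0)=0$ for all $t$, so $g_{ww}(t,0)\le-1/(2t)$, which is unbounded. Thus there is no $C^2$ $\delta$-smoothing for small $\delta$.\hfill$\Diamond$
\end{example}

\section{An explicit smoothing for root-like functions}\label{sec:explicit}
We now take the domain $X:=\prod_{i=1}^n[0,U_i)$, with $0<U_i\le+\infty$, which for $n=1$ is the domain used in \cite{XLS}. Let $X_\delta$ be the set of $x\in X$ whose coordinates are each $0$ or at least $\delta$. We define the smoothing in \S\ref{sec:random}, prove that it is $C^2$ in \S\ref{sec:C2}, and establish its optimality in \S\ref{sec:opt}. The proofs do not depend on \S\ref{sec:polytope}.

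\subsection{Random slopes}\label{sec:random}
Write $\partial_if(x):=f'(x;e_i)$. For concave $f$, this can be $+\infty$ only if $x_i=0$.

\begin{definition}
A continuous concave $f:X\to\R$ is \emph{root-like} if, for each $x\in X$, the restriction of $f$ to the face
\[
\{y\in X: y_i=0\text{ for all $i$ with }\partial_if(x)=+\infty\}
\]
is $C^2$ near $x$, up to the boundary of that face.
\end{definition}

The class contains the concave $C^2$ functions, the entropy terms $-x_i\log x_i$, the roots $(a\cdot x)^p$ with $a\ge0$ and $0<p<1$, and \eqref{eq:ces} for $r<2$. It is closed under sums. Also, $f^p$ is root-like whenever $f\ge0$ is. Indeed, at a zero of $f$, the coordinates along which $f^p$ has a finite derivative are those with $\partial_if=0$, and by concavity $f$ vanishes on the face that they span. So nested roots are included.

Our starting point is a way of reading the univariate cubic. For $f(w)=\sqrt w$ and $\delta=1$, direct integration shows that
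\[
\tfrac{15}8w-\tfrac54w^2+\tfrac38w^3=\E\min\{\sqrt w,\ \Theta w\}\qquad(0\le w\le1),
\]
where $\Theta$ has density $\frac{15}2(\theta^{-4}-\theta^{-6})$ on $[1,+\infty)$. The left-hand side is the cubic of \cite{DFLV,LS,XLS}. So that smoothing caps the slope of $f$ at a random level and then averages. Unlike Hermite interpolation, this operation preserves concavity in any number of variables. We will use slopes with bounded support.

For $S\subseteq\{1,\dots,n\}$, let $x^S$ be $x$ with the coordinates in $S$ set to zero. For $\theta\in\R^n$, put
\[
c_S(x,\theta):=f(x^S)+\sum_{i\in S}\theta_ix_i,\qquad f_\theta(x):=\min_Sc_S(x,\theta).
\]

\begin{definition}
Let $\Theta$ be a random vector with a continuous density $\rho$ on $\R^n$ that is supported in a bounded box $[a,b]$. The \emph{random-slope smoothing} of $f$ is
\begin{equation}\label{eq:g}
g(x):=\E\,f_\Theta(x).
\end{equation}
\end{definition}

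For example, when $f(x)=\sqrt{x_1+x_2}$,
\[
g(x)=\E\min\{\sqrt{x_1+x_2},\ \ \sqrt{x_1}+\Theta_2x_2,\ \ \sqrt{x_2}+\Theta_1x_1,\ \ \Theta_1x_1+\Theta_2x_2\}.
\]
The construction commutes with fixing a variable at zero, as happens in branching.

\subsection{Concave and twice differentiable}\label{sec:C2}

\begin{theorem}\label{thm:explicit}
Let $f$ be root-like on $X$, and let $g$ be its random-slope smoothing. Then
\begin{enumerate}
\item[(1)] $g$ is concave, $g\le f$, and $g(0)=f(0)$;
\item[(2)] $g$ is nondecreasing if $f$ is nondecreasing and $a\ge0$;
\item[(3)] $g$ is $C^2$ on $X$, up to the boundary;
\item[(4)] $\nabla g\le\E\Theta$ on $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $c_S$ is concave in $x$, and it is nondecreasing under the hypotheses of (2). Also $c_\emptyset=f$ and $c_S(0,\theta)=f(0)$. This gives (1) and (2). A concave function on a box attains its minimum at a vertex, so
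\[
f_\theta(x)=\min_{0\le z\le x}\{f(z)+\theta\cdot(x-z)\}.
\]
Hence $f_\theta(x)\le f_\theta(y)+\theta\cdot(x-y)$ for $y\le x$, and (4) follows from (3).

To prove (3), fix $\bar x\in X$. We will show that $g$ is $C^2$ on the interior of $X$, and that $\nabla^2g(x)$ has a finite limit as $x\to\bar x$ with $x>0$. This suffices, because $g$ is continuous and $X$ is convex. We write $S+i$ and $S-i$ for adding and removing an element.

\smallskip\noindent\emph{Step 1: discarding the singular pieces.}
Let $I:=\{i:\bar x_i=0\}$. The \emph{type} of a set $S$ is $A:=S\setminus I$; note that $\bar x^S=\bar x^A$. For $i\in I$, put $\beta_i(A):=\partial_if(\bar x^A)$. Let $\cS$ be the family of sets $S$ that contain every $i\in I$ with $\beta_i(S\setminus I)=+\infty$. A set $S\in\cS$ contains all coordinates along which $f$ has an infinite derivative at $\bar x^S$. Since $f$ is root-like, $\phi_S(x):=f(x^S)$ is then $C^2$ near $\bar x$.

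Suppose that $S\notin\cS$ has type $A$, and pick $i\in I\setminus S$ with $\beta_i(A)=+\infty$. For some $t>0$, we have $f(\bar x^A+te_i)-f(\bar x^A)>b_it$. For $x$ near $\bar x$, the same inequality holds with $x^{S+i}$ in place of $\bar x^A$, and $x_i\le t$. Concavity then gives $f(x^S)\ge f(x^{S+i})+b_ix_i$. So $c_{S+i}\le c_S$ on the support of $\rho$. Thus, near $\bar x$, we may take the minimum over $\cS$ only.

\smallskip\noindent\emph{Step 2: the Hessian at interior points.}
For $x>0$ near $\bar x$ and $S\in\cS$, let
\[
C_S(x):=\{\theta: c_S(x,\theta)\le c_{S'}(x,\theta)\text{ for all }S'\in\cS\}.
\]
The $\theta$-gradients of the $c_S$ are distinct vertices of the box $[0,x]$, and no three vertices of a box are collinear. So for distinct $S,S',S''$, the set $\{c_S=c_{S'}=c_{S''}\}$ has measure zero within the hyperplane $\{c_S=c_{S'}\}$. We have $\nabla g=\sum_S\int_{C_S}\nabla_xc_S\,\rho\,d\theta$, and, in the sense of distributions,
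\begin{equation}\label{eq:hess}
\nabla^2g=\sum_{S}\Pr(\Theta\in C_S)\,\nabla^2\phi_S-\sum_{\{S,S'\}}\frac1{r}\int_{C_S\cap C_{S'}}vv^\top\rho\,d\sigma .
\end{equation}
Here $\sigma$ is surface measure, and for each pair of distinct sets in $\cS$,
\[
v:=\nabla_x(c_S-c_{S'}),\qquad r:=\Big(\sum_{i\in S\triangle S'}x_i^2\Big)^{1/2}.
\]
To justify \eqref{eq:hess}, write the indicator of $C_S$ as a product of step functions of the differences $c_{S'}-c_S$. Mollify the step function and differentiate in $x$. In the term where the factor belonging to $S'$ is differentiated, use $c_{S'}-c_S$ as an integration variable in place of some $\theta_j$ with $j\in S\triangle S'$. Because triple ties have measure zero, this term converges, with bounds that are locally uniform in $x$, to $-r^{-1}\int_{C_S\cap C_{S'}}\nabla_xc_S\,v^\top\rho\,d\sigma$. Adding the term with $S$ and $S'$ exchanged gives \eqref{eq:hess}.

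We now show that each term of \eqref{eq:hess} converges as $x\to\bar x$. For interior $\bar x$, this proves that the right-hand side is continuous, so that it is the classical Hessian.

\smallskip\noindent\emph{Step 3: the first sum.}
Call $\bar\theta$ \emph{generic} if $\bar\theta_i\ne\beta_i(A)$ for all $i\in I$ and all types $A$. For generic $\bar\theta$, put
\[
S(A,\bar\theta):=A\cup\{i\in I:\bar\theta_i<\beta_i(A)\}\in\cS .
\]
If $S\in\cS$ has type $A$ and $i\in I\setminus S$, then the mean value theorem applied to $\phi_S$ gives
\[
\frac{c_{S+i}-c_S}{x_i}\ \longrightarrow\ \bar\theta_i-\beta_i(A)\qquad\text{as }(x,\theta)\to(\bar x,\bar\theta),\ x>0 .
\]
So near $(\bar x,\bar\theta)$, every set of type $A$ in $\cS$ other than $S(A,\bar\theta)$ is strictly improved, within $\cS$, by adding or removing one element of $I$. Thus $S(A,\bar\theta)$ is the unique minimizer of its type there.

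Also $c_S(x,\theta)\to c_A(\bar x,\bar\theta)$ for $S$ of type $A$. Almost every $\bar\theta$ is generic and makes these limits distinct for distinct types. Hence the indicator of $C_S(x)$ converges almost everywhere, and the first sum in \eqref{eq:hess} converges.

\smallskip\noindent\emph{Step 4: pairs of different types.}
Let $S,S'$ have types $A\ne A'$. Pick $j\in A\triangle A'$, so that $\bar x_j>0$. The equation $c_S=c_{S'}$ determines $\theta_j$ as a function of $x$ and of the other coordinates $\theta_{-j}$, continuously up to $x=\bar x$. With this substitution, the term of the pair is
\[
\frac1{x_j}\int\mathbf 1_{C_S(x)}\,vv^\top\rho\;d\theta_{-j}.
\]
For almost every $\theta_{-j}$, the limiting point $\bar\theta$ is generic. By non-collinearity, almost every $\theta_{-j}$ also gives $c_{A''}(\bar x,\bar\theta)\ne c_A(\bar x,\bar\theta)$ for every third type $A''$. For such $\theta_{-j}$, Step 3 shows that the indicator is constant for $x$ near $\bar x$. It equals $1$ exactly when $S=S(A,\bar\theta)$, $S'=S(A',\bar\theta)$, and every third type has a larger limiting value. So the term converges, by dominated convergence.

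\smallskip\noindent\emph{Step 5: pairs of the same type.}
Now $S\triangle S'\subseteq I$, so $r\to0$. The integrals of $\rho$ over hyperplanes are uniformly bounded. Hence the term of the pair tends to $0$ if we show that $v=O(r)$ uniformly on $C_S\cap C_{S'}$.

Every set $Q$ with $S\cap S'\subseteq Q\subseteq S\cup S'$ belongs to $\cS$. Let $\psi:=\phi_{S\cap S'}$. Then $\phi_Q(x)=\psi(x^{Q\cap(S\triangle S')})$, and the argument of $\psi$ here is within distance $r$ of $x$. Since $\psi$ is $C^2$,
\begin{align*}
\partial_j\phi_Q(x)&=\partial_j\psi(x)+O(r)&&\text{for }j\notin Q,\\
\big(\phi_Q(x)-\phi_{Q+j}(x)\big)/x_j&=\partial_j\psi(x)+O(r)&&\text{for }j\in(S\triangle S')\setminus Q .
\end{align*}
For $j\in S\cap S'$, we have $v_j=0$. For $j\notin S\cup S'$, the first estimate gives $v_j=O(r)$. For $j\in S\setminus S'$, the inequalities $c_{S'}\le c_{S'+j}$ and $c_S\le c_{S-j}$ hold on $C_S\cap C_{S'}$, and they say that
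\[
\frac{\phi_{S'}-\phi_{S'+j}}{x_j}\le\theta_j\le\frac{\phi_{S-j}-\phi_S}{x_j}.
\]
So $\theta_j=\partial_j\psi(x)+O(r)$, and $v_j=\theta_j-\partial_j\phi_{S'}(x)=O(r)$. The case $j\in S'\setminus S$ is symmetric.
\end{proof}

\subsection{Optimal control of the derivatives}\label{sec:opt}
For $0<\delta<\min_iU_i$, define the secant slopes
\[
\Lambda_i(\delta):=\sup\left\{\frac{f(x)-f(x^{\{i\}})}{x_i}:\ x\in X_\delta,\ x_i>0\right\}.
\]
They are finite if, for example, $f$ is bounded. By the mean value theorem, every differentiable function $h$ that equals $f$ on $X_\delta$ has $\sup_X\partial_ih\ge\Lambda_i(\delta)$. The next result shows that concavity, underestimation and $C^2$ smoothness add nothing to this infimum.

\begin{theorem}\label{thm:opt}
Let $f$ be root-like on $X$, and let $g$ be its random-slope smoothing, with $\Theta$ supported in $[a,b]$.
\begin{enumerate}
\item[(1)] If $a\ge\Lambda(\delta)$, then $g=f$ on $X_\delta$. So if $\Lambda(\delta)$ is finite and $\epsilon>0$, there is a concave $C^2$ underestimator $g$ of $f$ that is exact on $X_\delta$ and has $\partial_ig\le\Lambda_i(\delta)+\epsilon$ for all $i$.
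\item[(2)] We have $g\ge h$ for every differentiable $h\le f$ with $\nabla h\le a$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Setting a coordinate to zero keeps a point in $X_\delta$. Doing so for one coordinate of $S$ at a time gives $f(x)-f(x^S)\le\sum_{i\in S}\Lambda_i(\delta)x_i$ for $x\in X_\delta$. So $f_\theta=f$ on $X_\delta$ whenever $\theta\ge\Lambda(\delta)$. For the second claim, take $a_i:=\Lambda_i(\delta)$ and $b_i:=a_i+\epsilon$ in Theorem \ref{thm:explicit}.

(2) For $\theta\ge a$ and every $S$, we have $h(x)\le h(x^S)+\sum_{i\in S}a_ix_i\le c_S(x,\theta)$.
\end{proof}

For $f(w)=\sqrt w$, we have $\Lambda(\delta)=\delta^{-1/2}$, while the cubic has slope $\frac{15}8\delta^{-1/2}$ at $0$. There is a tradeoff, however: concentrating $\Theta$ increases the second derivatives of $g$, which we do not attempt to minimize.

\section{Comparison with shift smoothing}\label{sec:shift}
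Theorem \ref{thm:opt}(2) says that $g$ dominates any competing underestimator, if $g$ is allowed an arbitrarily small excess in its derivative bound. Against the shift we need no excess, so the comparison is fair in the sense of \cite{LS,XLS}.

\begin{theorem}\label{thm:shift}
Let $f$ be root-like on $[0,+\infty)^n$, with $f(0)=0$. Suppose that
\begin{itemize}
\item $f$ is strictly concave in each variable separately;
\item $f$ has diminishing returns: $f(x+z)-f(x)\ge f(y+z)-f(y)$ for $0\le x\le y$ and $z\ge0$.
\end{itemize}
For a vector $\lambda>0$, let $h(x):=f(x+\lambda)-f(\lambda)$ and $L:=\nabla f(\lambda)$. There is an $\eta>0$ such that every random-slope smoothing $g$ with $\E\Theta=L$ and $\|\Theta-L\|_\infty\le\eta$ satisfies
\[
\nabla g(0)=\nabla h(0)=L\qquad\text{and}\qquad h\le g\le f\ \text{ on }[0,+\infty)^n .
\]
\end{theorem}

\begin{proof}
By diminishing returns, $u:=f-h$ is nondecreasing, with $u(0)=0$. Therefore $u(x^S)\ge\frac1n\sum_{i\notin S}u(x_ie_i)$. Diminishing returns also gives $h(x)-h(x^S)\le\sum_{i\in S}h(x_ie_i)$. Hence
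\[
c_S(x,\theta)-h(x)\ge\sum_{i\notin S}\frac{u(x_ie_i)}n+\sum_{i\in S}\big(\theta_ix_i-h(x_ie_i)\big),
\]
and so
\[
g(x)-h(x)\ge\sum_{i:\,x_i>0}x_i\ \E\min\left\{\Theta_i-\frac{h(x_ie_i)}{x_i},\ \frac{u(x_ie_i)}{nx_i}\right\}.
\]
We choose $\eta$ so that each expectation is nonnegative.

By strict concavity, $h(te_i)/t$ is strictly decreasing in $t$, with limit $L_i$ as $t\downarrow0$. Moreover $\partial_if(0)>\partial_if(\lambda_ie_i)\ge L_i$, so $u(te_i)/t$ has a positive, possibly infinite, limit as $t\downarrow0$. Choose $\gamma,t_0>0$ such that
\[
\frac{u(te_i)}{nt}\ge2\gamma\quad\text{and}\quad\frac{h(te_i)}t\ge L_i-\gamma\qquad\text{for all $i$ and }0<t\le t_0 .
\]
Then choose $0<\eta\le\gamma$ with $\eta\le L_i-h(t_0e_i)/t_0$ for all $i$.

If $x_i\le t_0$, then the minimum is always attained by its first entry, whose mean is $L_i-h(x_ie_i)/x_i\ge0$. If $x_i>t_0$, then both entries are nonnegative. So $g\ge h$. Since $g(0)=h(0)$, this gives $\nabla g(0)\ge L$, and Theorem \ref{thm:explicit}(4) gives equality.
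\end{proof}

Under these hypotheses $\Lambda_i(\delta)=f(\delta e_i)/\delta$. So $g$ is also exact on $X_\delta$ as soon as $f(\delta e_i)/\delta\le L_i-\eta$ for all $i$.

\begin{example}
Theorem \ref{thm:shift} applies to $(a\cdot x)^p$ for $a>0$ and $0<p<1$, and to \eqref{eq:ces} for $r\le1$, since all of their second partial derivatives are nonpositive. For $n=1$, it applies to every continuous strictly concave $f$ with $f(0)=0$ and $f'(0)=+\infty$ that is $C^2$ on $(0,+\infty)$. The corresponding theorem for the cubic in \cite[\S4]{XLS} assumes that $f'''$ is nonnegative and decreasing.\hfill$\Diamond$
\end{example}

\section{Conclusions}\label{sec:conc}
Virtuous smoothing extends to polytopes of every dimension. For strictly concave functions that are smooth inside each face, the only obstruction is a failure of additivity, which is a condition on first derivatives. On boxes, formula \eqref{eq:g} is a candidate for the low-dimensional library functions of a solver. For two variables it is the average of a minimum of four terms.

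Three questions remain. First, the construction of \S\ref{sec:polytope} uses compactness and the implicit function theorem, and we have no explicit formula on a general polytope. Second, Example \ref{ex:counter} shows that some condition along flats is needed, but we do not claim that \eqref{eq:Gk} is the weakest one. Third, we have determined the best bounds on first derivatives only. The best tradeoff between first and second derivatives is open.

\end{document}
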